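# Disturbance and Noise Compound: The Peak and Ultimate Accuracy–Chattering Frontier of Perturbed Integrator Chains, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which combinations of tracking accuracy and chattering are possible when neither the disturbance bound $L$ nor the measurement noise bound $N$ is known. The plant is a chain of $n\ge2$ integrators with known input gain, started from rest. Chattering is measured by the size of the chain's input, which is the control rate in a second-order sliding mode design. For every causal controller there are nondecreasing functions $a_\infty\le a$ such that, wherever its worst-case error is finite, its peak error, peak chattering, ultimate error and ultimate chattering are at least a constant times
$$a(L)+N,\qquad a^{-1}\big(a(L)+N\big)+a_\infty^{-1}(N),\qquad a_\infty(L)+N,\qquad L+a_\infty^{-1}(N).$$
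Conversely, for every such pair, with no continuity or growth condition, a finite-dimensional hybrid adaptive controller attains all four expressions up to a constant. This holds wherever the four are finite and $L,N$ exceed arbitrarily small preset levels. All constants depend only on $n$. In particular, under a fixed noise level, one can have an ultimate accuracy independent of $L$ with chattering proportional to $L$, and the best possible peak error is then of order $\log L$.

**Index Terms.** Adaptive sliding mode control, chattering, measurement noise, fundamental limitations, 3-DOF helicopter.

## I. Introduction

Small helicopters must track attitude commands under disturbances of unknown size, with noisy sensors and with motors that tolerate only limited command activity. A high gain improves accuracy but turns sensor noise into chattering. Much of adaptive sliding mode control is an effort to improve this compromise.

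The super-twisting algorithm is exact when a bound on the disturbance rate is known [2]. In [3], its discontinuous term is replaced by a fractional power to reduce chattering. In [4], its gains are adapted online. Wang, Li, He and Gao [1] combine fractional powers, linear terms and a dead-zone adaptive law for a three degree-of-freedom (3-DOF) helicopter, and obtain ultimate boundedness under time-varying disturbances. Dead zones also underlie $\lambda$-tracking [5]. Funnel control [6] and barrier-function adaptation [7], [8] use exact measurements to keep the error within a bound that does not depend on the disturbance.

These works analyze particular designs. Limits that bind all designs are best understood for differentiation with a known Lipschitz bound. The optimal order of the error appears in [2], and Seeber and Haimovich [9], [10] construct optimal exact differentiators of every order that need no noise bound. In statistics, adapting to an unknown signal class is known to have a price [11]. To the best of our knowledge, the performance attainable in closed loop with both bounds unknown has not been characterized. It has therefore been unclear how much any further adaptive law could gain.

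This paper gives the characterization up to a constant factor, for integrator chains with known input gain. The main contributions are as follows.

1. Every causal controller obeys four lower bounds governed by two monotone functions (Proposition 1). In the ultimate bounds, disturbance and noise contribute additively. In the peak chattering they compound, through the term $a^{-1}(a(L)+N)$.
2. A finite-dimensional adaptive controller attains the four bounds simultaneously, wherever they are finite and $L,N$ exceed preset positive levels (Theorems 1 and 2). In that range, this one family matches every causal controller up to a factor depending only on $n$ (Theorem 3).
3. At a fixed noise level, the least peak error compatible with a given chattering bound is an explicit iteration count, up to constant factors in both quantities (Corollary 1).

Section II formulates the problem and proves the lower bounds. Section III constructs and analyzes the controller. Section IV applies the results to three families of designs, and Section V concludes.

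*Notation:* $\lceil s\rfloor^p=|s|^p\operatorname{sgn}s$, and $\operatorname{sat}_M$ is the projection onto $[-M,M]$. The operator $I^n$ integrates $n$ times from $0$. Pairs are compared and maximized componentwise. A *curve* is any nondecreasing function $a:(0,\infty)\to[0,\infty]$, and
$$a^{-1}(s)=\sup\{\Lambda>0:a(\Lambda)\le s\},\qquad \sup\emptyset=0 .$$
The letter $C$, with or without a subscript, denotes constants that depend only on $n$.

## II. Problem Formulation and Preliminaries

### A. The tracking error dynamics

When the known terms are cancelled exactly, the elevation and pitch errors in [1] each satisfy $\ddot e=u+d$, and the sliding variable satisfies an equation $\dot s=u+d$. We study the unified form
$$e^{(n)}=v+w,\qquad y=e+\eta,\qquad n\ge2, \tag{1}$$
in which only $y$ is measured.

With $v=\dot u$ and $w=\dot d$, system (1) describes the sliding variable for $n=2$ and the angle error for $n=3$. Then $|v|$ is the control rate. With $v=u$, $w=d$ and $n=2$, it is the control amplitude. This last reading is the appropriate one for laws that pass $y$ directly to $u$, whose rate under noise is unbounded.

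**Assumption 1.** The disturbance $w$ is measurable and $|w|\le L$. The noise $\eta$ is piecewise continuous and right-continuous, and $|\eta|\le N$. The controller knows neither $L$ nor $N$.

### B. Definitions and Lemmas

**Definition 1.** A *controller* is any causal rule that produces a locally integrable $v$ from $y$. It may be time-varying, discontinuous, hybrid or infinite-dimensional. An *experiment* is a pair $(w,\eta)$ applied from rest, that is, with $e^{(j)}(0)=0$ for $0\le j<n$.

In an experiment, $y=(I^nw+\eta)+I^nv$. Hence two experiments with the same $I^nw+\eta$ on $[0,t]$ admit the same pairs $(y,v)$ on $[0,t]$. We call them *indistinguishable* on $[0,t]$.

**Definition 2.** Taking suprema over all experiments satisfying Assumption 1 and all their solutions, let
$$E(L,N)=\sup\|e\|_\infty,\qquad R(L,N)=\sup\|v\|_\infty ,$$
$$E_\infty(L,N)=\sup\limsup_{t\to\infty}|e(t)|,\qquad R_\infty(L,N)=\sup\limsup_{t\to\infty}|v(t)| .$$
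Null sets of times are ignored. All four values are $\infty$ if some experiment has no solution, or has one that cannot be continued to $[0,\infty)$.

For $G>0$, define
$$W_G(t)=\max_{1\le j<n}\big(|e^{(j)}(t)|^n/G^j\big)^{1/(n-j)} .$$
This is a braking distance for inputs of size $G$. For $1\le j<n$ and $K\ge1$,
$$|e^{(j)}|\le G^{j/n}W_G^{1-j/n},\qquad W_{KG}\le K^{-1/(n-1)}W_G . \tag{2}$$

**Lemma 1** (Landau–Kolmogorov inequality). There is $C_*\ge1$ such that, for $1\le j<n$, $\theta>0$ and any number $e_*$,
$$|e^{(j)}(t)|\le C_*\Big(\theta^{-j}\sup_{[t-\theta,t]}|e-e_*|+\theta^{n-j}\sup_{[t-\theta,t]}|e^{(n)}|\Big).$$

*Proof:* Rescale to $\theta=1$. The Taylor polynomial of $e-e_*$ of degree $n-1$ at $t$ is bounded on the interval by the bracket. All norms on such polynomials are equivalent. ∎

**Lemma 2.** For $L>0$ and any initial state, $e$ can be extended to $t<0$, with $e^{(n-1)}$ continuous, so that $|e^{(n)}|\le L$ and $|e|\le C_eX$ there. Here $X=|e(0)|+W_L(0)$.

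*Proof:* If $X=0$, extend by zero. Otherwise fix smooth functions $h_j$ on $(-\infty,0]$, supported in $[-1,0]$, with $h_j^{(i)}(0)$ equal to $1$ for $i=j$ and to $0$ for the other $i<n$. Put
$$e(t)=\sum_{j<n}e^{(j)}(0)\,\theta^jh_j(t/\theta),\qquad \theta=(\lambda X/L)^{1/n},\quad\lambda\ge1 .$$
By (2), $|e^{(j)}(0)|\theta^j\le\lambda^{j/n}X$. Thus $|e|\le C\lambda X$ and $|e^{(n)}|\le C\lambda^{-1/n}L$. Choose $\lambda$ large. ∎

### C. A New Proposition

Comparing two indistinguishable signals is the classical way to bound the accuracy of a differentiator [2], [10]. The main step below chains many such comparisons along one noise-free trajectory, so that their costs add.

**Proposition 1.** For every controller there are curves $a_\infty\le a$ such that, for all $L,N>0$ with $E(L,N)<\infty$,
$$\begin{aligned}
E(L,N)&\ge c_n\,[\,a(L)+N\,], & R(L,N)&\ge c_n\,[\,a^{-1}(a(L)+N)+a_\infty^{-1}(N)\,],\\
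E_\infty(L,N)&\ge c_n\,[\,a_\infty(L)+N\,], & R_\infty(L,N)&\ge c_n\,[\,L+a_\infty^{-1}(N)\,],
\end{aligned}\tag{3}$$
where $c_n=1/(2+(\pi n)^n)$.

*Proof:* Step 1 treats peaks, Step 2 treats ultimate values, and Step 3 defines the curves.

**Step 1.** A *chain ending at* $\Lambda$ consists of positive numbers $L_1,N_1,\dots,L_k,N_k$ and $L_{k+1}=\Lambda$ such that
$$L_{i+1}\ge\max\{L_i,\,2R(L_i,N_i)\},\qquad 1\le i\le k .$$
The case $k=0$ is allowed. We claim that every chain satisfies
$$E(\Lambda,0)\ge\tfrac12(N_1+\dots+N_k). \tag{4}$$

Assume $E(\Lambda,0)<\infty$. Define $0=t_0<\dots<t_k$ by $L_{i+1}(t_i-t_{i-1})^n/n!=N_i$. Apply $\eta=0$ and $w=L_{i+1}$ on $[t_{i-1},t_i)$, with $w=0$ after $t_k$.

For each $i$, consider a second experiment that agrees with this one before $t_{i-1}$. Afterwards it has
$$w=0,\qquad \eta=\min\{N_i,\;L_{i+1}(t-t_{i-1})^n/n!\}.$$
It obeys the bounds $(L_i,N_i)$, and the two experiments are indistinguishable on $[0,t_i]$. Therefore $|v|\le L_{i+1}/2$ on that interval.

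In the noise-free experiment we thus have $e^{(n)}\ge L_{i+1}/2$ on $[t_{i-1},t_i]$ for every $i$. All lower derivatives stay nonnegative, so $e(t_i)\ge e(t_{i-1})+N_i/2$. This proves (4).

**Step 2.** We claim that, for $\Lambda,N>0$,
$$E_\infty(\Lambda,0)\le N/4\quad\Longrightarrow\quad R_\infty(0,N)\ge\Lambda/(\pi n)^n . \tag{5}$$
Let $F(t)=N\sin^{2n}(\nu t)$ with $2n\nu=(\Lambda/N)^{1/n}$. Bernstein's inequality gives $|F^{(n)}|\le\Lambda$. The experiments $(F^{(n)},0)$ and $(0,F)$ are indistinguishable for all time, and in the first one $I^nv=e-F$.

Take $n$-th differences on the grid of step $\Delta=\pi/(2\nu)$, on which $F$ alternates between $0$ and $N$. Those of $F$ have modulus $2^{n-1}N$. Those of $e$ have modulus at most $2^{n-2}N+o(1)$ as $t\to\infty$. Hence $\Delta^n\limsup|v|\ge2^{n-2}N\ge N$, which is (5).

**Step 3.** Let $a_0(\Lambda)$ be the supremum of $\sum N_i$ over chains ending at $\Lambda$, and set
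$$a_\infty(\Lambda)=4E_\infty(\Lambda,0),\qquad a=2a_0+a_\infty .$$
These are curves. By (4), $a(L)\le8E(L,0)$. By (5), $a_\infty^{-1}(N)\le(\pi n)^nR_\infty(0,N)$.

Fix $L,N>0$ with $E(L,N)<\infty$. The experiment $w\equiv L$, $\eta=0$ shows that $R_\infty(L,N)\ge L$, since otherwise $e$ would be unbounded.

Next let $F$ rise slowly from rest to the constant $N$, with $0\le F\le N$ and $|F^{(n)}|\le L$. The two experiments $(\pm F^{(n)},\mp F)$ are indistinguishable, and their errors differ by $2F$. So $E_\infty(L,N)\ge N$.

Finally, let $\Lambda\ge2R(L,N)$, so that also $\Lambda\ge L$. Any chain ending at $L$ can be prolonged by the pair $(L,N)$ to end at $\Lambda$. Thus $a(\Lambda)\ge a(L)+2N>a(L)+N$, and so
$$a^{-1}(a(L)+N)\le2R(L,N).$$
Adding these estimates, and using $E\ge E_\infty$ and $R\ge R_\infty$, gives (3). ∎

**Remark 1.** The large error in (4) occurs without any noise. Each new increase of the disturbance could at first be noise, so the controller must wait before reacting. The displacement lost during these waits accumulates.

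## III. Controller Design

This section states the control law, analyzes it between switches, and derives the peak and ultimate bounds. The main difficulty is that $a^{-1}$ may be arbitrarily steep. An estimate of the form $a^{-1}(Ca(L)+N)$ would then be useless. Once the gain is sufficient, the total overshoot must be $O(N)$, however many switches follow.

### A. The control law

Fix curves $a_\infty\le a$ and arbitrary levels $L_{\min},N_{\min}>0$. Let
$$h(\tau)=\exp(-\tau)\sum_{j<n}\tau^j/j!,\qquad S=1+2\sup_{\tau\ge0}|h^{(n)}(\tau)| .$$
The constants $\Gamma,K,\mu,T,\delta$ depend only on $n$ and are chosen in Section III-B. With $H=10+1/\delta$, define
$$\bar a(G)=H\big(a(\delta G)+N_{\min}\big),\qquad \bar a_\infty(G)=H\big(a_\infty(\delta G)+N_{\min}\big).$$

Time is divided into *modes*. A mode has a constant *gain* $G$, a constant *band* $b$, and the bandwidth $\omega=(G/b)^{1/n}$. At its starting time $t_0$, an observer state is reset to $z=(y(t_0),0,\dots,0)$. During the mode,
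$$\begin{aligned}
\dot z_j&=z_{j+1}+\tbinom n{j+1}\omega^{j+1}(y-z_0),\qquad 0\le j<n,\quad z_n:=v,\\
v&=-\operatorname{sat}_{SG}\Big(\sum_{j<n}\tbinom nj\omega^{n-j}z_j\Big).
\end{aligned}\tag{6}$$
A scalar detector, which starts at $q(0)=0$ and is never reset, evolves by
$$\dot q=\Gamma G^{1/n}\lceil y-q\rfloor^{(n-1)/n},\qquad \sigma=|q|+2|y-q| . \tag{7}$$
Its solutions are unique forward in time, because the right-hand side decreases in $q$. Note that $|y|\le\sigma$.

Let $\tau=\omega(t-t_0)$, and call $\tau\in[T,T+K]$ the *test window*. The mode ends with an *alarm* as soon as

- $\sigma\ge b$, or
- $\max\{\sigma/b,\,|v|/G\}\ge\mu$ within the test window.

Otherwise it ends with a *release* at $\tau=T+K$. A mode may have zero length.

The controller also stores a pair $(\underline G,\underline b)$, called the *floor*. Initially the mode and the floor both equal $(L_{\min}/\delta,\,HN_{\min})$. For $\gamma\in\{\bar a,\bar a_\infty\}$, put
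$$\operatorname{Up}_\gamma(G,b)=\begin{cases}(G,\,Kb),&Kb<\gamma(G),\\ (KG,\,\gamma(G)),&\text{otherwise.}\end{cases}$$

*At an alarm,* if the ending mode was entered by a release, first replace the floor by $\operatorname{Up}_{\bar a_\infty}(\underline G,\underline b)$. In either case the next mode is
$$\max\{\operatorname{Up}_{\bar a}(G,b),\,(\underline G,\underline b)\}. \tag{8}$$

*At a release,* let $\beta=\max\{b/K,\underline b\}$. The next mode is
$$\begin{cases}(G/K,\;\bar a(G/K)),&G>\underline G\text{ and }\bar a(G/K)\ge\beta,\\ (G,\;\beta),&\text{otherwise.}\end{cases}\tag{9}$$

The controller consists of $n+1$ differential equations, one timer, four held numbers and one bit. When $v=\dot u$, the control $u$ is continuous.

**Remark 2.** Raising a gain at a threshold is an old idea [12], and the alternation of alarms and releases resembles zooming in quantized control [13]. The nondecreasing floor plays the role of the dead-zone gain in [1], [5]. The detector (7) and the pair of curves are what allow (3) to be attained.

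**Lemma 3.** The following hold.

(i) Every mode satisfies $(G,b)\ge(\underline G,\underline b)$ and $b\le\bar a(G)$. If $G>\underline G$, then $b\ge\bar a(G/K)$.

(ii) The floor is nondecreasing and satisfies $\underline b\le\bar a_\infty(\underline G)$. If $\underline G>L_{\min}/\delta$, then $\underline b\ge\bar a_\infty(\underline G/K)$.

(iii) An alarm multiplies $G$ and $b$ by factors in $[1,K]$, at least one of which equals $K$. The same is true of a floor update. A release divides $G$ and $b$ by factors in $[1,K]$.

(iv) If a mode $(G',b')$ occurs before a mode $(G,b)$ and $G'>G$, then $b'\ge b$.

*Proof:* All gains are $L_{\min}/\delta$ times a power of $K$. If $b\le\gamma(G)$, then $\operatorname{Up}_\gamma$ preserves this inequality and multiplies the coordinates as stated in (iii). When it raises the gain to $KG$, it sets the band to $\gamma(G)$. This gives (ii) by induction.

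Since $\bar a_\infty\le\bar a$, and the new floor is at most $K$ times the old mode, (8) preserves (i) and satisfies (iii). Both cases of (9) do so as well.

For (iv), $G'$ exceeds the floor gain of its time. Hence (i) gives $b'\ge\bar a(G'/K)\ge\bar a(G)\ge b$. ∎

### B. Analysis of a single mode

Call a pair $(G,b)$ *adequate for $N$* if $L\le\delta G$ and $N\le\delta b$. Define
$$U=|e(t_0)|+BW_G(t_0),\qquad V=|q|+2|e-q|,$$
where $B$ is given by the next lemma. Note that $|\sigma-V|\le2N$.

**Lemma 4.** There are $B\ge1$, $c\in(0,1]$, $\delta_0>0$ and $C_0$, depending only on $n$, with the following property. If $\delta\le\delta_0$, the mode is adequate for $N$, and $U\le2b$, then throughout the mode
$$|e|+cW_G\le\max\{U,\,b/2\}, \tag{10}$$
$$\max\{|y|/b,\,|v|/G\}\le C_0\big(\exp(-\tau/2)+\delta\big). \tag{11}$$

*Proof:* Rescale so that $G=b=1$, and write $e_0=e(t_0)$ and $W_0=W_1(t_0)$. By symmetry we may assume $0\le e_0\le2$.

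Without saturation, the loop (1), (6) is linear and all its eigenvalues equal $-1$. Its solution for $W_0=0$ and $w=\eta=0$ is $e=e_0h$. Since $W_0\le2/B$, for any $\zeta\in(0,1/16]$ we can take $B$ large and $\delta_0$ small so that, for $\tau\ge0$,
$$|e^{(j)}-e_0h^{(j)}|\le\zeta\quad(0\le j\le n),\qquad |v-e_0h^{(n)}|\le\zeta .$$
The saturation is then inactive, (11) holds, and $W_1\le C_1$.

The function $h$ decreases strictly from $1$ to $0$, and $h^{(n)}(0)=-1$. Fix $\tau_0>0$ with $h\ge1/2$ and $h^{(n)}\le-1/2$ on $[0,\tau_0]$. Require
$$\zeta+cC_1\le(1-h(\tau_0))/4 .$$
If $e_0\le1/4$, the left side of (10) is at most $1/2$. If $e_0>1/4$ and $\tau\ge\tau_0$, it is at most $e_0$.

In the remaining case, $e>0$ and $-S\le e^{(n)}\le-1/16$ on $[0,\tau_0]$. Taylor's formula, (2) and Young's inequality give
$$e\le e_0+\sum_{j=1}^{n-1}W_0^{1-j/n}\frac{\tau^j}{j!}-\frac{\tau^n}{16\,n!}\le e_0+C_2W_0-\frac{\tau^n}{32\,n!},$$
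$$W_1\le C_2(W_0+\tau^n).$$
Here $C_1$ and $C_2$ do not depend on $\zeta,c,B$. Taking also $c\le1/(32\,n!\,C_2)$ and $B\ge2C_2$ proves (10). ∎

We now fix the constants, in the following order:
$$\begin{gathered}
\Gamma=12/c,\qquad C_3=\big[C_*\big(4(1+\Gamma)^n+S+1\big)\big]^n,\\
K\ge4+4BC_3,\qquad BK^{-1/(n-1)}\le\min\{c,\,1/(2C_3)\},\\
\mu=1/(16BC_*K),\\
0<\delta\le\min\{\delta_0,\mu\},\qquad T\ge2n,\qquad 5C_0\big(\exp(-T/4)+\delta\big)<\mu .
\end{gathered}\tag{12}$$

**Lemma 5.** Let a mode be adequate for $N$. Suppose that $U\le P$ and $V(t_0)\le P+6N$ for some $P\in[b/2,2b]$. Then throughout the mode
$$|e|+cW_G\le P,\qquad V\le P+6N .$$
The mode can end with an alarm only if $b\le P+8N$. In particular, it ends with a release if $P=b/2$.

*Proof:* The first bound is (10). Suppose $V>P+6N$ at some time. Since $V\le|e|+3|e-q|$, we have
$$3|e-q|>cW_G+6N .$$
Hence $y-q$ has the sign of $e-q$, and $|y-q|\ge|e-q|/2\ge cW_G/6$. By (2), (7) and (12), $q$ moves toward $e$ with $|\dot q|\ge2|\dot e|$. Therefore, almost everywhere on the set of such times,
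$$\dot V\le|\dot q|-2|\dot q|+2|\dot e|\le0 .$$
This proves the bound on $V$, and gives $\sigma\le P+8N$.

It remains to exclude an alarm in the test window. Rescale to $G=b=1$ and put $\rho=C_0(\exp(-T/4)+\delta)$. For $\tau\ge T/2$ we have $|y|,|v|\le\rho$ by (11). While $|q|>\rho$,
$$\tfrac{d}{d\tau}|q|\le-\Gamma(|q|-\rho)^{1-1/n}.$$
Since $|q|\le1$, it reaches $[0,\rho]$ within time $n/\Gamma\le T/2$ and stays there. Thus $\sigma\le5\rho<\mu$ and $|v|<\mu$ in the test window.

The last assertion follows from $8N\le8\delta b<b/2$. ∎

For an arbitrary initial state, put
$$N'=N+C_e\big(|e(0)|+W_L(0)\big), \tag{13}$$
so that $N'=N$ from rest. Extend $e$ to $t<0$ by Lemma 2, and set $y=q=v=0$ there. Then (1) holds on the whole line with $|w|\le L$ and $|\eta|\le N'$.

**Lemma 6.** Let $L,N>0$.

(i) If a mode is entered by a release and is adequate for $N$, then $U\le b/2$ and $V(t_0)\le b/2$. The same holds for the first mode if it is adequate for $N'$.

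(ii) Let a mode be adequate for $N'$ and be entered by an alarm from $(G^-,b^-)$. If $b=Kb^-$, then $U$ and $V(t_0)$ are at most $b/2$. If $G=KG^-$, they are at most $b^-+2N'$.

*Proof:* **Step 1.** In (i), the preceding test window covers $[t_0-1/\omega,t_0)$ by Lemma 3(iii). On that interval $\sigma\le K\mu b$ and $|v|\le K\mu G$. These bounds also hold before the first mode. Thus $|e|\le2K\mu b$ and $|e^{(n)}|\le2K\mu G$ there.

Lemma 1 gives $|e^{(j)}(t_0)|\le b\omega^j/(4B)$, so $W_G(t_0)\le b/(4B)$. Hence $U\le b/8+b/4$ and $V(t_0)\le3K\mu b$, which proves (i).

**Step 2.** In (ii) we have $L\le G^-$ and $N'\le b^-$. Put
$$g(t)=b^--|q(t)|,\qquad M=g(t_0)+N',\qquad \theta=(M/G^-)^{1/n},\qquad M_1=(1+\Gamma)^nM .$$
Here $0<M\le2b^-$. We claim that
$$W_{G^-}(t_0)\le C_3M . \tag{14}$$

Take the longest sequence of consecutive modes that ends with $(G^-,b^-)$ and consists of pairs at most $(G^-,b^-)$. Let $t_1$ be its starting time. On $[t_1,t_0)$ we have $\sigma\le b^-$, so
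$$|y-q|\le g/2,\qquad |\dot g|\le|\dot q|\le\Gamma(G^-)^{1/n}g^{1-1/n}.$$
Integrating backward from $t_0$ over a time at most $\theta$ gives $g\le M_1$, and then $|q-q(t_0)|\le M_1$. Hence $|y-q(t_0)|\le2M_1$ on $[\max\{t_1,t_0-\theta\},t_0)$.

Suppose $t_1>t_0-\theta$. We show that
$$\sigma\le b^-/2,\qquad |v|\le G^-\qquad\text{on }[t_0-\theta,t_1). \tag{15}$$
If the sequence begins with the first mode, both signals vanish there. Otherwise it is preceded by a mode $(G',b')\not\le(G^-,b^-)$, which must have ended with a release. Lemma 3(iii) and (iv) give $G'\le KG^-$ and $b^-\le b'\le Kb^-$. The test window of that mode therefore has length
$$K(b'/G')^{1/n}\ge(2b^-/G^-)^{1/n}\ge\theta,$$
and (15) follows from $K\mu\le1/2$. By (15), $M_1\ge g(t_1)\ge b^-/2$. So $|y-q(t_0)|\le3b^-/2\le3M_1$ on $[t_0-\theta,t_1)$.

In all cases $|e-q(t_0)|\le4M_1$ and $|e^{(n)}|\le(S+1)G^-$ on $[t_0-\theta,t_0]$. Lemma 1 now gives (14).

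**Step 3.** Step 2 also shows that the left limit of $\sigma$ at $t_0$ is at most $b^-$. Since $e$ and $q$ are continuous,
$$V(t_0)\le b^-+2N',\qquad |e(t_0)|\le|q(t_0)|+g(t_0)/2+N' .$$
If $G=KG^-$, then (2), (12) and (14) give $BW_G(t_0)\le M/2$, and so $U\le b^-+2N'$. If $b=Kb^-$, then $U\le(2+2BC_3)b^-\le b/2$ and $V(t_0)\le3b^-\le b/2$. ∎

### C. Peak bounds

**Theorem 1.** Consider (1) under Assumption 1 with the controller (6)–(9) and any initial state. Let $L\ge L_{\min}$ and $N\ge N_{\min}$, and define $N'$ by (13). Suppose that $a(L)$, $a^{-1}(a(L)+N')$ and $a_\infty^{-1}(N)$ are finite. Then the solution exists for all $t\ge0$, has finitely many switches in bounded time, and satisfies
$$|e|\le C\,[\,a(L)+N'\,],\qquad |v|\le C\,[\,a^{-1}(a(L)+N')+a_\infty^{-1}(N)\,]. \tag{16}$$

*Proof:* Step 1 bounds the floor, Step 2 bounds the band at alarms, and Step 3 concludes.

**Step 1.** A floor update requires an alarm in a mode entered by a release. By Lemmas 5 and 6(i), that mode is not adequate for $N$. Neither is the floor, which lies below it. There are two possibilities.

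- If $\delta\underline G<L$, then Lemma 3(ii) gives $\underline b\le H(a_\infty(L)+N_{\min})$.
- If $\delta\underline b<N$, then $\underline b\le HN$. By Lemma 3(ii), either $\underline G=L_{\min}/\delta$ or $a_\infty(\delta\underline G/K)\le N$.

An update multiplies each coordinate by at most $K$. Hence at all times
$$\underline b\le KH\,[\,a_\infty(L)+N\,],\qquad \underline G\le(K^2/\delta)\,[\,L+a_\infty^{-1}(N)\,]. \tag{17}$$

**Step 2.** In this step "adequate" means adequate for $N'$, and the lemmas are applied with the noise bound $N'$. We claim that every mode ending with an alarm satisfies
$$b\le b^*:=H\big(a(L)+N_{\min}+N'\big). \tag{18}$$

An inadequate mode has $\delta G<L$ or $\delta b<N'$. By Lemma 3(i),
$$b\le H(a(L)+N_{\min})+N'/\delta=b^*-10N' . \tag{19}$$

Now consider an adequate mode that ends with an alarm. By Lemmas 3(iii), 5 and 6, it was entered by an alarm that multiplied the gain by $K$. Going backward, we reach a nearest inadequate mode, with band $b_0$ say. All modes after it, up to the one considered, are adequate and end with alarms. Each was therefore entered by multiplying the gain by $K$.

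Put $P=b_0+2N'$. We show by induction that each of these modes starts with
$$U\le P,\qquad V(t_0)\le P+6N' . \tag{20}$$
For the first one, this is Lemma 6(ii). Suppose (20) holds for one of them. Then $P\le2b$. Also $P>b/2$, since otherwise Lemma 5 would give a release. So Lemma 5 applies with this $P$, and at the end of the mode
$$|e|+cW_G\le P,\qquad V\le P+6N',\qquad b\le b_0+10N' .$$
Since $BW_{KG}\le cW_G$ by (2) and (12), condition (20) passes to the next mode of the sequence with the same $P$. The inequality $b\le b_0+10N'$ and (19) prove (18).

**Step 3.** In a mode ending with an alarm, Lemma 3(i) gives either $G=\underline G$ or $\bar a(G/K)\le b^*$. The second alternative reads $a(\delta G/K)\le a(L)+N'$, and so
$$G\le(K/\delta)\,a^{-1}(a(L)+N').$$
Every mode is bounded by the initial pair or by $K$ times a mode that ended with an alarm. We have $|e|\le b+N$, $|v|\le SG$ and $L\le a^{-1}(a(L)+N')$. Together with (17) and (18), these give (16).

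The modes are bounded above and away from zero, and each alarm multiplies $Gb$ by at least $K$. So the number of consecutive alarms is bounded. Modes that end with a release have durations bounded below. Switches therefore do not accumulate, and the solution is global. ∎

### D. Ultimate bounds and completeness

**Theorem 2.** Under the hypotheses of Theorem 1, the gain and the band become constant after a finite time. From then on, whatever the initial state,
$$|e|\le C\,[\,a_\infty(L)+N\,],\qquad |v|\le C\,[\,L+a_\infty^{-1}(N)\,]. \tag{21}$$

*Proof:* Each floor update multiplies $\underline G\,\underline b$ by at least $K$, so (17) allows only finitely many. After the last one a release occurs, because consecutive alarms are bounded in number. No alarm can follow that release, since the first such alarm would update the floor.

If $G>\underline G$, then $\bar a(G/K)\ge\bar a_\infty(\underline G)\ge\underline b$, so (9) divides $G$ or $b$ by $K$. If $G=\underline G$, then (9) divides $b$ by $K$ or sets it to $\underline b$. The mode therefore reaches the floor after finitely many releases and stays there. Then $|e|\le\underline b+N$ and $|v|\le S\underline G$, and (17) gives (21). ∎

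**Theorem 3.** For every $n\ge2$ there is a constant $C$ with the following property. Let any controller for (1) be given, with performance functions $E,R,E_\infty,R_\infty$, and let $L_{\min},N_{\min}>0$. Then there are curves $a_\infty\le a$ for which the performance functions $\hat E,\hat R,\hat E_\infty,\hat R_\infty$ of (6)–(9) satisfy
$$\hat E\le CE,\qquad \hat R\le CR,\qquad \hat E_\infty\le CE_\infty,\qquad \hat R_\infty\le CR_\infty$$
at every $(L,N)\ge(L_{\min},N_{\min})$ where $E$ and $R$ are finite.

*Proof:* Take the curves of Proposition 1. At such a point $(L,N)$, the bounds (3) imply the finiteness hypotheses of Theorem 1 with $N'=N$. Compare (16) and (21) with (3). ∎

**Remark 3.** The constant does not depend on the given controller or on $L_{\min},N_{\min}$. It is large, and we have not optimized it. Smaller disturbances and noises are covered by rounding their bounds up to $L_{\min},N_{\min}$, so exact convergence to zero is not claimed. The time in Theorem 2 depends on the signals, since a disturbance may stay small for arbitrarily long before it grows.

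## IV. Comparative Results

This section compares three families of designs with the frontier. The comparisons are analytical.

### A. Case I: Dead-zone adaptation

A dead-zone law such as that of [1] aims at an ultimate accuracy that does not depend on $L$, without excessive gain. The next result shows that this aim can be met under noise, and gives its transient cost.

Let $\phi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\phi(L)\ge2L$. Let $\phi^*(L)$ be the number of integers $k\ge1$ for which the $k$-th iterate $\phi^k(L_{\min})$ is at most $L$.

**Corollary 1.** Fix a noise level $\varepsilon>0$.

(i) Every controller with $R(L,\varepsilon)\le\phi(L)/2$ for all $L\ge L_{\min}$ has $E(L,0)\ge\varepsilon\,\phi^*(L)/2$.

(ii) One controller of the form (6)–(9) achieves, at $N=\varepsilon$ and for all $L\ge L_{\min}$,
$$E\le C\varepsilon\,(1+\phi^*(L)),\qquad R\le C\phi(L),\qquad E_\infty\le C\varepsilon,\qquad R_\infty\le CL .$$

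*Proof:* For (i), apply (4) with $k=\phi^*(L)$, $L_i=\phi^{i-1}(L_{\min})$ and $N_i=\varepsilon$ for $i\le k$, and $L_{k+1}=L$.

For (ii), take $N_{\min}=\varepsilon$, $a_\infty\equiv2\varepsilon$ and $a=2\varepsilon(1+\phi^*)$. Then $a_\infty^{-1}(\varepsilon)=0$. Also $a(\phi(L))\ge a(L)+2\varepsilon$, so $a^{-1}(a(L)+\varepsilon)\le\phi(L)$. Apply Theorems 1 and 2. ∎

For a sufficiently large constant $\kappa$, this gives the following orders as $L\to\infty$.

| Permitted peak chattering | Least peak error |
|---|---|
| $\kappa L$ | $\varepsilon\log L$ |
| $\kappa L^p$, $p>1$ | $\varepsilon\log\log L$ |
| $\kappa\exp L$ | $\varepsilon\log^*L$ (iterated logarithm) |

In each row, the ultimate error can at the same time be $O(\varepsilon)$ and the ultimate chattering $O(L)$.

### B. Case II: Barrier functions and funnels

Designs such as [6]–[8] aim at a peak error that does not depend on $L$.

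**Corollary 2.** If $\sup_LE(L,0)<\infty$, then for every $N>0$ there is a finite $L$ with $R(L,N)=\infty$. On the other hand, let $a$ be any finite-valued curve that tends to infinity. Then one controller has $E(L,N)\le C(a(L)+N)$ and $R(L,N)<\infty$ for all $(L,N)\ge(L_{\min},N_{\min})$.

*Proof:* If $R(\cdot,N)$ were finite everywhere, there would be chains of every length with $N_i=N$, contradicting (4). For the second claim, use Theorem 1 with $a_\infty=a$. ∎

No filter or observer can therefore give such a design finite worst-case chattering for all $L$ at a positive noise level. Allowing the error bound to grow with $L$, however slowly, removes the obstruction.

### C. Case III: Smooth algorithms with fixed gains

With frozen gains and without its linear terms, the algorithm of [1] integrates $k\lceil s\rfloor^{(m-2)/m}$, where $m>2$. Its equilibrium error under $\dot d=L$ is $(L/k)^{m/(m-2)}$.

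By (5), every controller with $E_\infty(L,0)\le(L/k)^{m/(m-2)}$ for all $L$ satisfies
$$R_\infty(0,N)\ge k\,(N/4)^{(m-2)/m}/(\pi n)^n .$$
Up to a constant, this is the size of the integrand at $|s|=N$. No redesign can remove this contribution to the control rate and keep the accuracy.

For $a=a_\infty=(L/k)^{m/(m-2)}$, the term $a^{-1}(a(L)+N)$ is comparable to $L+kN^{(m-2)/m}$, so the peak and ultimate frontiers coincide. Power laws thus hide the compounding effect. For $a(L)=\varepsilon\ln(1+L)$, in contrast, the term equals $(1+L)\exp(N/\varepsilon)-1$, and noise multiplies the effect of the disturbance.

## V. Conclusion

For integrator chains with unknown disturbance and noise bounds, peak and ultimate accuracy and chattering are governed by two monotone curves, up to a factor that depends only on the order. Every causal controller obeys the bounds (3). The finite-dimensional law (6)–(9) attains them wherever they are finite and the two unknown bounds exceed preset positive levels. Adaptation can make the ultimate error independent of the disturbance, but it cannot do so for the peak error while keeping chattering finite under noise. Sharp constants, uncertain input gains, sampling and actuator dynamics are not treated here.
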